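# Type (D) extensions of monotone operators and their construction in Banach spaces with separable dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a reflexive Banach space $X$, the kernel average of Bauschke and Wang assigns to every monotone operator $A$ an autoconjugate function that represents a maximal monotone extension of $A$, while its conjugate represents one of $A^{-1}$. We determine when such a function exists if $X^*$ is separable and $X$ is not necessarily reflexive. It exists if and only if the conjugate of the Fitzpatrick function of $A$ majorizes the duality pairing on $X^{**}\times X^*$. This is also equivalent to $A$ having a maximal monotone extension of type (D). The function is defined by a recursion over the integers, without Zorn's lemma. In every Banach space, the same criterion governs type (D) extensions of operators with bounded graph and separable domain, and for these we give a closed formula. For general operators, the criterion fails in every space containing $\ell^1$.

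**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 46B10, 49N15, 52A41.

**Keywords:** Autoconjugate, Fenchel conjugate, Fitzpatrick function, kernel average, maximal monotone extension, nonreflexive Banach space, quasidensity, type (D).

## 1 Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $Z:=X\times X^*$. For $u=(x^{**},x^*)$ and $v=(y^{**},y^*)$ in $X^{**}\times X^*$ we set $\|u\|^2:=\|x^{**}\|^2+\|x^*\|^2$ and, following Simons [18],

$$q(u):=\langle x^{**},x^*\rangle,\quad b(u,v):=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle,\quad g:=\tfrac12\|\cdot\|^2,\quad r:=g+q.$$

Then

$$q(u+v)=q(u)+b(u,v)+q(v),\qquad |q|\le g,\qquad |b(u,v)|\le\|u\|\|v\|. \tag{1}$$

The form $b$ identifies $Z^*$ isometrically with $X^{**}\times X^*$, so that $Z\subset Z^*$. Conjugates, subgradients and the weak\* topology refer to this identification. In particular, $f^*(u)=\sup_{z\in Z}\big(b(z,u)-f(z)\big)$. We write $\Gamma(Z)$ for the proper lower semicontinuous convex functions on $Z$, and $\operatorname{cl}f$ for the lower semicontinuous hull of $f$. A function $f\in\Gamma(Z)$ is *autoconjugate* if $f^*=f$ on $Z$.

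Operators are identified with their graphs. A subset of $Z^*$ is *monotone* if $q(u-v)\ge0$ for any two of its points $u,v$. The letter $A$ always denotes a nonempty monotone subset of $Z$. The same set, viewed in $Z^*$, is the inverse $A^{-1}\colon X^*\rightrightarrows X^{**}$. The *Fitzpatrick function* [8] of $A$ is

$$F_A(z):=\sup_{a\in A}\big(b(z,a)-q(a)\big)\qquad(z\in Z).$$

It equals $q$ on $A$. Moreover, $F_A(z)\le q(z)$ exactly when $z$ is *monotonically related* to $A$, i.e., when $A\cup\{z\}$ is monotone. A maximal monotone set $M\subset Z$ is of *type (D)* if every point of $Z^*$ that is monotonically related to $M$ is the weak\*$\times$norm limit of a bounded net in $M$; the notion goes back to Gossez [9].

**Definition 1.1 (strong function; see [12, 21])** *A function $R\in\Gamma(Z)$ is* strong *if $R\ge q$ on $Z$ and $R^*\ge q$ on $Z^*$. It* extends *$A$ if $R=q$ on $A$.*

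A strong function that extends $A$ solves two extension problems at once. The set $\{R=q\}$ is a maximal monotone extension of $A$ of type (D), and $\{R^*=q\}$ is a maximal monotone extension of $A^{-1}$ (Fact 2.1). Type (D) matters because Rockafellar's sum theorem holds for this class [21], whereas it fails for general maximal monotone operators [3, 22].

**Example 1.2 (kernel average)** Let $X$ be reflexive. Bauschke and Wang [2, Theorem 5.7] proved that

$$z\mapsto\inf_{d\in Z}\Big(\tfrac12F_A(z+d)+\tfrac12F_A^*(z-d)+g(d)\Big) \tag{2}$$

is autoconjugate and lies between $F_A$ and $F_A^*$. Since $Z^*=Z$, it is a strong function that extends $A$.

**Example 1.3 (an obstruction)** On $c_0$ there is a maximal monotone operator that is not of type (D) [4]. No strong function extends it.

The nonreflexive case was left open in [2, Remark 5.9]. By Example 1.3, a hypothesis on $A$ is needed if both extensions are to be retained. We study the condition

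$$F_A^*\ge q\quad\text{on }Z^*. \tag{3}$$

It is always necessary, and it is automatic in reflexive spaces. Our main result, Theorem 2.7, states that **if $X^*$ is separable, then (3) is also sufficient**, and it constructs an autoconjugate strong function that extends $A$. A new construction is required: under (3), formula (2) can fail to give a maximal monotone operator even on $c_0$ (Example 5.4).

Section 2 proves Theorem 2.7, along with a geometric description of (3) that is valid in every Banach space. Section 3 shows that a form of the kernel average works in every Banach space under a hypothesis stronger than (3); this contains the reflexive case. In Section 4 we prove by a closed formula that (3) yields a type (D) extension whenever $A$ is bounded and has separable domain. Section 5 shows that (3) alone is insufficient in every space containing $\ell^1$.

## 2 Main Results

We rely on the following results of Marques Alves and Svaiter.

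**Fact 2.1**

(i) *A maximal monotone set $M\subset Z$ is of type (D) if and only if*

$$\inf_{m\in M}q(m-u)\le0\qquad\forall u\in Z^*. \tag{4}$$

(ii) *If $R$ is strong, then $M:=\{R=q\}$ is maximal monotone of type (D), and $R^*=q$ on $M$.*

(iii) *In the setting of* (ii), *$\{R^*=q\}$ is a maximal monotone subset of $Z^*$.*

*Proof.* (i): See [15]. (ii): Combine [12, Theorem 4.2], [14, Theorem 1.2] and (i). (iii): (See also [13].) The set is monotone because $R^*$ is convex and majorizes $q$. If $u$ is monotonically related to $M$, take a net $(m_\alpha)$ as in the definition of type (D). Weak\* lower semicontinuity gives $R^*(u)\le\lim q(m_\alpha)=q(u)$. ■

**Lemma 2.2**

(i) *If $A$ has a maximal monotone extension of type (D), then (3) holds.*

(ii) *A strong function $R$ extends $A$ if and only if $R\ge F_A$.*

*Proof.* (i): Let $M$ be such an extension. Then $F_A\le q$ on $M$, so (4) gives

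$$F_A^*(u)\ge\sup_{m\in M}\big(b(m,u)-q(m)\big)=q(u)-\inf_{m\in M}q(m-u)\ge q(u).$$

(ii): If $R\ge F_A$, then $A\cup\{R=q\}$ is monotone, and maximality gives $A\subset\{R=q\}$. Conversely, let $R(a)=q(a)$, $z\in Z$ and $0<t\le1$. By convexity,

$$t\big(R(z)-q(a)\big)\ge q\big(a+t(z-a)\big)-q(a)=t\,b(z-a,a)+t^2q(z-a).$$

Dividing by $t$ and letting $t\downarrow0$, we get $R(z)\ge b(z,a)-q(a)$. ■

The next estimate, which is implicit in the proof of [14, Theorem 1.1], lets us verify inequalities on $Z^*$ by tests in $Z$.

**Lemma 2.3** *Let $u\in Z^*$. Then $\inf_{y^*\in X^*}r\big((0,y^*)-u\big)=0$, and for all $w,z\in Z$ and $p\in\mathbb R$,*

$$b(w,u)-p\ \ge\ q(u)-\big(p-q(w)+r(w-z)\big)-r(z-u). \tag{5}$$

*Proof.* If $u=(x^{**},x^*)$, then

$$r\big((0,x^*+y^*)-u\big)=\tfrac12\|x^{**}\|^2+\tfrac12\|y^*\|^2-\langle x^{**},y^*\rangle,$$

and the infimum of this over $y^*$ is $0$. Next, $b(w,u)=q(u)+q(w)-q(w-u)$, and (1) gives $q(w-u)\le r(w-z)+r(z-u)$. ■

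For $f\in\Gamma(Z)$ and $z\in Z$, put $f_z:=f(\cdot+z)-b(\cdot,z)-q(z)$. A direct computation (see [12, Proposition 3.2]) shows that

$$f_z-q=(f-q)(\cdot+z),\qquad (f_z)^*-q=(f^*-q)(\cdot+z). \tag{6}$$

If $f^*\ge q$, then Fenchel duality makes the *sum* $f(w)-q(w)+r(w-z)$ smaller than any positive number. This says little about $r(w-z)$, since $f-q$ may be negative. The key to Theorem 2.7 is that the two terms can be controlled separately.

**Lemma 2.4** *Let $f\in\Gamma(Z)$ satisfy $f^*\ge q$, let $z\in Z$ and let $\varepsilon>0$. Then some $w\in Z$ satisfies*

$$f(w)<q(w)+\varepsilon\quad\text{and}\quad r(w-z)<\varepsilon.$$

*Proof.* By (6), we may assume that $z=0$. Since $f$ has a continuous affine minorant, $f+g$ is coercive and $\beta:=\inf(f+g)$ is finite. Choose $\mu>0$ with $\mu\varepsilon>1+|\beta|$, and consider the possibly nonconvex function

$$\Psi:=f+g+\mu r=f+(1+\mu)g+\mu q.$$

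It is lower semicontinuous and majorizes $f+g$. Hence $\{\Psi\le\inf\Psi+1\}$ lies in a ball about $0$, of radius $\rho$ say. Choose $\delta>0$ so small that

$$\eta:=2(1+\mu)\rho\delta+\tfrac12\delta^2<\min\{\varepsilon,1\}.$$

Ekeland's variational principle [7] provides $w$ with $\|w\|\le\rho$ that minimizes $\Psi+\delta\|\cdot-w\|$. This function is the sum of the convex function $\psi:=f+(1+\mu)g+\delta\|\cdot-w\|$ and of $\mu q$, whose derivative at $w$ is $\mu w$. Therefore $-\mu w\in\partial\psi(w)$. By the sum rule, there are $v\in\partial f(w)$, $j\in\partial g(w)$ and $e\in Z^*$ with $\|e\|\le\delta$ such that

$$w-v=(1+\mu)(w+j)+e.$$

Since $\|j\|=\|w\|$ and $b(w,j)=2g(w)$, we have $q(w+j)\ge q(w)+2g(w)-g(j)=r(w)$. By (1), it follows that

$$q(w-v)\ge(1+\mu)^2r(w)-\eta.$$

The hypothesis on $f^*$ gives

$$f(w)=b(w,v)-f^*(v)\le b(w,v)-q(v)=q(w)-q(w-v).$$

Combining the last two displays, we obtain

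$$f(w)-q(w)+(1+\mu)^2r(w)\le\eta. \tag{7}$$

As $r\ge0$, this proves the first assertion. Inserting $f(w)-q(w)\ge\beta-r(w)$ into (7) yields $\mu r(w)\le\eta-\beta<\mu\varepsilon$. ■

The inequality $f^*\ge q$ survives the addition of one compatible constraint. This is a conjugate version of an argument of Martínez-Legaz and Svaiter [16].

**Lemma 2.5** *Let $f\in\Gamma(Z)$ satisfy $f^*\ge q$, and let $(w,p)\in Z\times\mathbb R$ satisfy $p\ge\max\{f(w),q(w)\}$. Then $h:=\max\{f,\ b(\cdot,w)-p\}$ belongs to $\Gamma(Z)$, and $h^*\ge q$.*

*Proof.* Clearly $h\in\Gamma(Z)$. Since $h_w=\max\{f_w,\,q(w)-p\}$, we may assume by (6) that $w=0$. Thus $p\ge0$, $f(0)\le p$ and $h=\max\{f,-p\}$.

Let $\gamma:=h^*(u)$ be finite. The convex functions $f-b(\cdot,u)+\gamma$ and $-p-b(\cdot,u)+\gamma$ are nowhere both negative. Separation in $\mathbb R^2$ gives $\lambda\in[0,1]$ such that

$$b(z,u)-\lambda f(z)\le\gamma-(1-\lambda)p\qquad\forall z\in\operatorname{dom}f. \tag{8}$$

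If $\lambda>0$, put $v:=u/\lambda$. We have both $f^*(v)\ge q(v)$ and $f^*(v)\ge-f(0)\ge-p$. Hence

$$\gamma\ge\lambda f^*(v)+(1-\lambda)p\ge\lambda\big(\lambda q(v)-(1-\lambda)p\big)+(1-\lambda)p=q(u)+(1-\lambda)^2p\ge q(u).$$

If $\lambda=0$, then (8) at $z=0$ gives $\gamma\ge p\ge0$. For $v\in\operatorname{dom}f^*$ and all $t>0$, it also gives

$$q(v+tu)\le f^*(v+tu)\le f^*(v)+t(\gamma-p).$$

Dividing by $t^2$ and letting $t\to\infty$, we get $q(u)\le0\le\gamma$. ■

A set $C\subset Z$ is *quasidense* [18] if $\inf_{w\in C}r(w-z)=0$ for every $z\in Z$. The following theorem holds in every Banach space. For functions $f\ge q$ it is known [14, 18].

**Theorem 2.6 (quasidensity)** *Let $f\in\Gamma(Z)$. Then $f^*\ge q$ if and only if $\{f\le q\}$ is quasidense. In particular, (3) holds if and only if the points of $Z$ that are monotonically related to $A$ form a quasidense set.*

*Proof.* "$\Leftarrow$": Apply Lemma 2.3 with $w\in\{f\le q\}$ and $p=q(w)$.

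"$\Rightarrow$": Fix $z\in Z$ and $0<\varepsilon<1$. Put $\varepsilon_n:=4^{-n}\varepsilon$, $f_0:=f$ and $w_{-1}:=z$. By Lemmas 2.4 and 2.5, we can choose $w_0,w_1,\dots$ successively so that

$$f_n(w_n)<q(w_n)+\varepsilon_n,\qquad r(w_n-w_{n-1})<\varepsilon_n,$$

where $f_{n+1}:=\max\{f_n,\ b(\cdot,w_n)-q(w_n)-\varepsilon_n\}$. For $n\ge1$, the first inequality implies $q(w_n-w_{n-1})>-5\varepsilon_n$, and then the second gives $g(w_n-w_{n-1})<6\varepsilon_n$. Thus $(w_n)$ converges to some $w$ with $\|w-w_0\|\le\sqrt{12\varepsilon}$ and $f(w)\le q(w)$.

The function

$$f-q+r(\cdot-z)=f-b(\cdot,z)+q(z)+g(\cdot-z)$$

is coercive and is less than $2$ at $w_0$. So $w_0$ stays bounded as $\varepsilon\downarrow0$. Since $r$ is uniformly continuous on bounded sets, $r(w-z)\to0$ as $\varepsilon\downarrow0$. ■

We now describe the construction. Assume that $X^*$, and hence $Z$, is separable. Fix

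- a dense sequence $(c_k)$ in the epigraph $\operatorname{epi}F_A$,
- a base $(O_n)_{n\ge1}$ of open sets of $Z\times\mathbb R$,
- points $z_n=(0,y_n^*)$, where every tail of $(y_n^*)_{n\ge1}$ is dense in $X^*$.

Define open subsets of $Z\times\mathbb R$ by

$$U_{2n-1}:=\{(w,p):\ p-q(w)+r(w-z_n)<1/n\},\qquad U_{2n}:=O_n.$$

Call $(w,p)\in\operatorname{epi}F_A$ *compatible* with a set $S\subset Z\times\mathbb R$ if

$$p>q(w)\quad\text{and}\quad p+p'>b(w,w')\quad\forall(w',p')\in S.$$

Start with $S_0:=\varnothing$. At step $n$, form $S_n$ by adjoining to $S_{n-1}$ the first $c_k$ that lies in $U_n$ and is compatible with $S_{n-1}$. If there is none, put $S_n:=S_{n-1}$. Finally, set $S:=\bigcup_nS_n$ and

$$R(z):=\sup_{(w,p)\in S}\big(b(w,z)-p\big)\qquad(z\in Z). \tag{9}$$

**Theorem 2.7 (extension criterion and construction)** *Assume that $X^*$ is separable. Then the following are equivalent.*

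(i) *$F_A^*\ge q$ on $Z^*$.*

(ii) *$A$ has a maximal monotone extension of type (D).*

(iii) *Some autoconjugate strong function extends $A$.*

*If they hold, then the function $R$ in (9) is as in* (iii), *it satisfies $F_A\le R\le F_A^*$ on $Z$, and $R^*$ is given on all of $Z^*$ by the supremum in (9). Consequently, $\{R=q\}$ is a maximal monotone extension of $A$ of type (D), and $\{R^*=q\}$ is a maximal monotone extension of $A^{-1}$.*

*Proof.* Fact 2.1 and Lemma 2.2(i) give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i), and let $h(u)$ denote the supremum in (9) for $u\in Z^*$.

*Step 1: every odd step succeeds.* Let $f_n$ be the maximum of $F_A$ and the functions $b(\cdot,w)-p$ with $(w,p)\in S_n$. A point $(w,p)$ compatible with $S_{n-1}$ satisfies $p\ge\max\{f_{n-1}(w),q(w)\}$. By Lemma 2.5 and induction, $f_n^*\ge q$ for all $n$.

Apply Lemma 2.4 to $f_{2n-2}$, $z_n$ and $\varepsilon=1/(2n)$. For the resulting $w$, the point $(w,q(w)+\varepsilon)$ lies in $U_{2n-1}$ and is compatible with $S_{2n-2}$. Since $S_{2n-2}$ is finite, the points with these two properties form a relatively open subset of $\operatorname{epi}F_A$. This subset therefore contains some $c_k$.

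*Step 2: $R$ is strong and extends $A$.* By Step 1 and (5),

$$h(u)\ge q(u)-\tfrac1n-r(z_n-u)\qquad\forall n\ge1,\ \forall u\in Z^*.$$

By Lemma 2.3 and the choice of $(y_n^*)$, we have $\liminf_n r(z_n-u)=0$. Hence $h\ge q$ on $Z^*$.

Any two points $(w,p),(w',p')$ of $S$, equal or not, satisfy $p+p'\ge b(w,w')$. So $S\subset\operatorname{epi}R$. It follows that $R\in\Gamma(Z)$ and $R^*\ge h\ge q$. Since $R=h$ on $Z$, the function $R$ is strong. For $a\in A$ and $(w,p)\in S$ we have $p\ge F_A(w)\ge b(w,a)-q(a)$, whence $R(a)\le q(a)$. Thus $R$ extends $A$, and $R\ge F_A$ by Lemma 2.2(ii).

*Step 3: $R$ is autoconjugate.* Let $(w,p)\in Z\times\mathbb R$ with $p>R(w)$. By Step 2 and (9), this point lies in $\operatorname{epi}F_A$ and is compatible with every $S_n$. If $(w,p)\in O_n$, the openness argument of Step 1 shows that step $2n$ succeeds, so that $S$ meets $O_n$. Thus $(w,p)$ belongs to the closure of $S$, and $b(w,u)-p\le h(u)$ for every $u\in Z^*$. Taking the supremum over all such $(w,p)$ gives $R^*\le h$.

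Therefore $R^*=h$, and $R=R^*\le F_A^*$ on $Z$. The last assertion follows from Fact 2.1. ■

**Corollary 2.8** *Assume that $X^*$ is separable and that (3) holds. If $B\subset Z$ is finite and $A\cup B$ is monotone, then $A\cup B$ has a maximal monotone extension of type (D).*

*Proof.* Adjoin the points $w\in B$ one at a time. Lemma 2.5, with $p=q(w)$, shows that (3) is preserved. Now apply Theorem 2.7. ■

## 3 The Kernel Average

In this section $X$ is arbitrary. The Fitzpatrick function of $A^{-1}$ is

$$\Phi_A(v):=\sup_{a\in A}\big(b(a,v)-q(a)\big)\qquad(v\in Z^*).$$

Let $P$ be the largest convex function on $Z$ that is at most $q$ on $A$. Then $P\ge F_A$ and $P^*=\Phi_A$. We consider the hypothesis

$$F_A^*(u)+\Phi_A(v)\ge b(u,v)\qquad\forall u,v\in Z^*. \tag{10}$$

**Example 3.1** If $X$ is reflexive, then (10) is the Fenchel–Young inequality.

It also holds, in any $X$, if the range of $A$ is relatively weakly compact. Indeed, by the Fenchel–Moreau theorem, $F_A^*$ is the weak\* lower semicontinuous hull of $P$ in $Z^*$. So each $u\in\operatorname{dom}F_A^*$ is the weak\* limit of a net $(z_\alpha)$ in $\operatorname{conv}A$ with $P(z_\alpha)\to F_A^*(u)$. By Krein's theorem the second components lie in a weakly compact set, so they converge weakly. We may therefore pass to the limit in $P(z_\alpha)+\Phi_A(v)\ge b(z_\alpha,v)$.

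The next proof adapts the argument of [2]. For reflexive $X$, the function $R_A$ below is (2).

**Proposition 3.2** *Assume (10). For $u\in Z^*$, put*

$$K(u):=\inf_{v\in Z^*}\Big(\tfrac12F_A^*(u+v)+\tfrac12\Phi_A(u-v)+g(v)\Big).$$

*Then $R_A:=K|_Z$ is an autoconjugate strong function that extends $A$. Moreover, $R_A^*=K$, and $F_A\le R_A\le F_A^*$ on $Z$.*

*Proof.* Define a convex function on $Z$ by

$$k(z):=\inf_{d\in Z}\big(\tfrac12F_A(z+d)+\tfrac12P(z-d)+g(d)\big).$$

Then $k\le q$ on $A$. Since $g$ is continuous, Fenchel duality [23, Section 2.8] gives $k^*=K$, as in [2, Theorem 5.1].

For $u,u',v,v'\in Z^*$,

$$\tfrac12b(u+v,u'-v')+\tfrac12b(u-v,u'+v')+g(v)+g(v')=b(u,u')-b(v,v')+g(v)+g(v')\ge b(u,u').$$

Combine this with the inequality $F_A(z)+P(z')\ge b(z,z')$ on $Z$, and with (10) on $Z^*$. We obtain

$$k(z)+k(z')\ge b(z,z'),\qquad K(u)+K(u')\ge b(u,u').$$

The first inequality shows that $k$ is proper and that $K=k^*\le\operatorname{cl}k$ on $Z$. The second shows that $K\ge q$, and that $\operatorname{cl}k(z)=\sup_u\big(b(z,u)-K(u)\big)\le K(z)$. Hence $R_A=\operatorname{cl}k$ and $R_A^*=K$. So $R_A$ is autoconjugate and strong, and it extends $A$. The bounds follow from Lemma 2.2(ii) and conjugation. ■

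## 4 Bounded Operators

Again $X$ is arbitrary. We now assume that $A$ is a bounded subset of $Z$ and that $\operatorname{dom}A$ is norm separable. Let $Y$ be the closed linear span of $\operatorname{dom}A$. The set $\{(x,x^*|_Y):(x,x^*)\in A\}$ is separable and metrizable in the norm$\times$weak\* topology of $Y\times Y^*$, and the pairing is continuous on it. Choose $a_i=(x_i,x_i^*)\in A$, $i\in\mathbb N$, whose images in this set are dense. Then

$$F_A(z)=\sup_i\big(b(z,a_i)-q(a_i)\big)\qquad\forall z\in Y\times X^*. \tag{11}$$

Let $\Delta$ be the set of finitely supported probability vectors on $\mathbb N$. Define

$$s_{ij}:=\langle x_i-x_j,\ x^*_{\max\{i,j\}}\rangle,$$

$$T(x,x^*):=\inf\Big\{\sup_i\Big(\langle x_i,x^*\rangle-\sum_js_{ij}t_j\Big):\ t\in\Delta,\ \sum_jt_jx_j=x\Big\}. \tag{12}$$

**Theorem 4.1 (triangular formula)** *Assume that $A$ is bounded and has norm separable domain. Then $A$ has a maximal monotone extension of type (D) if and only if (3) holds. In that case $\operatorname{cl}T$ is a strong function that extends $A$, and the domain of the extension $\{\operatorname{cl}T=q\}$ lies in the closed convex hull of $\operatorname{dom}A$.*

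*Proof.* Necessity is Lemma 2.2(i), so assume (3).

The function $T$ is convex, and its domain is $\operatorname{conv}\{x_j\}\times X^*$. The matrix $(s_{ij})$ is bounded and antisymmetric. Averaging over $i$ in (12) with the weights $t_i$ therefore gives $T\ge q$. Monotonicity gives $s_{ij}\le\langle x_i-x_j,x_i^*\rangle$, so $T\ge F_A$ by (11). Both inequalities pass to $\operatorname{cl}T$. By Fact 2.1 and Lemma 2.2(ii), it remains to prove that $T^*\ge q$.

Fix $y^*\in X^*$ and $\varepsilon>0$. It suffices to find $x$ with $T(x,y^*)\le\langle x,y^*\rangle+\varepsilon$, for then $T^*(y^{**},y^*)\ge\langle y^{**},y^*\rangle-\varepsilon$ for every $y^{**}$. Suppose that there is no such $x$, and set

$$m_{ij}:=\langle x_i-x_j,\ x^*_{\max\{i,j\}}-y^*\rangle.$$

Then $\inf_i\sum_jm_{ij}t_j<-\varepsilon$ for every $t\in\Delta$. In $\ell^\infty$, separate the convex set of sequences $(\sum_jm_{ij}t_j)_i$, $t\in\Delta$, from the open convex set $\{\varphi:\inf\varphi>-\varepsilon\}$. This yields a positive functional $\mu$ on $\ell^\infty$ with $\mu(\mathbf 1)=1$ and $\mu(i\mapsto m_{ij})\le-\varepsilon$ for every $j$.

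For $\alpha,\beta\in(\ell^\infty)^*$, write

$$[\alpha,\beta]:=\alpha\big(j\mapsto\beta(i\mapsto m_{ij})\big).$$

Thus $[\mu,\mu]\le-\varepsilon$. Decompose $\mu=\tau+\nu$, where $\tau\in\ell^1$, and $\nu$ is positive and vanishes on $c_0$. The series $\sum_i\tau_im_{ij}$ converges uniformly in $j$. So antisymmetry gives $[\beta,\tau]=-[\tau,\beta]$ for every $\beta$. Consequently $[\nu,\nu]=[\mu,\mu]<0$. Rescaling $\nu$, we may assume that $\nu(\mathbf 1)=1$ and $[\nu,\nu]<0$.

Put $p:=\nu(i\mapsto q(a_i))$, and define $u=(x^{**},x^*)\in Z^*$ by $b(z,u)=\nu(i\mapsto b(z,a_i))$ for $z\in Z$. Then $F_A\ge b(\cdot,u)-p$, i.e., $F_A^*(u)\le p$. For fixed $j$, the functional $\nu$ ignores the indices $i<j$, so

$$\nu(i\mapsto m_{ij})=p-\langle x^{**},y^*\rangle-\langle x_j,x^*-y^*\rangle.$$

Applying $\nu$ in the variable $j$ and using (3), we get

$$[\nu,\nu]=p-q(u)\ge F_A^*(u)-q(u)\ge0,$$

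a contradiction. ■

## 5 Spaces Containing $\ell^1$

We now show that the separability of $X^*$ in Theorem 2.7 cannot be weakened to that of $X$, and that boundedness cannot be dropped from Theorem 4.1.

A linear subspace $A\subset Z$ is *skew* if $q=0$ on $A$. In this case $F_A$ is the indicator function of $\{z\in Z: b(z,a)=0\ \forall a\in A\}$, and $F_A^*$ is the indicator function of the weak\* closure of $A$ in $Z^*$.

**Theorem 5.1** *If $X$ has a subspace isomorphic to $\ell^1$, then some skew subspace $A\subset Z$ satisfies (3) and has no maximal monotone extension of type (D).*

*Proof.* Steps 1–3 give an example on one separable space $X_0$, with $Z_0:=X_0\times X_0^*$. Step 4 transfers it to $X$.

*Step 1: the operator.* We use arrays $(\xi_{kn})_{k,n\ge1}$, with inner $\ell^2$-norms taken over $n$. Put

$$H:=\ell^2(\mathbb N\times\mathbb N),\qquad Y_0:=c_0(\ell^2)\oplus_2c_0,\qquad Y:=Y_0^*=\ell^1(\ell^2)\oplus_2\ell^1.$$

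For an element of $Y_0$, $Y$ or $Y^*$, the subscript $kn$ denotes an entry of its first component. For $y\in Y$, let $\hat y\in\ell^1$ be its second component.

Fix a bounded linear surjection $Q\colon\ell^1\to H$. Define $U\colon H\to Y$ and $V\colon H\to Y^*$ by

$$U\xi:=\big((2^{-k}\xi_{kn})_{k,n},\,0\big),\qquad V\xi:=(0,-Q^*\xi).$$

Let $X_0:=Y\oplus_2Y_0$, so that $X_0^*=Y^*\oplus_2Y$ and $X_0^{**}=Y^{**}\oplus_2Y^*$. Define $\Theta\colon H\times Y^*\to Z_0^*$ by

$$\Theta(\xi,\eta):=\big((U\xi,\eta),\,(V\xi-\eta,U\xi)\big),$$

and put $A_0:=\Theta(H\times Y_0)\subset Z_0$ and $\Lambda:=\Theta(H\times Y^*)$. Since $\langle U\xi,V\xi\rangle=0$, we have $q=0$ on $\Lambda$.

For $u=((y,\gamma),(y^*,\gamma^*))\in Z_0^*$,

$$b\big(u,\Theta(\xi,\eta)\big)=\langle U\xi,y^*+\gamma\rangle+\langle y,V\xi\rangle+\langle\gamma^*-y,\eta\rangle. \tag{13}$$

Hence $\Theta$ is the adjoint of the bounded surjection

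$$Z_0\to H\times Y,\qquad ((y,\gamma),(y^*,\gamma^*))\mapsto\big(U^*(y^*+\gamma)-Q\hat y,\ \gamma^*-y\big).$$

Its kernel $N$ is the annihilator of $A_0$ in $Z_0$, and $N^\perp=\Lambda$ by the closed range theorem. Thus $\Lambda$ is the weak\* closure of $A_0$, and $A_0$ satisfies (3). Note that points of $N$ satisfy

$$2^{-k}(y^*_{kn}+\gamma_{kn})=(Q\hat y)_{kn}\qquad\forall k,n. \tag{14}$$

*Step 2: compactness.* Suppose that $M$ is a maximal monotone extension of $A_0$ of type (D). Then $M\subset\operatorname{dom}F_{A_0}=N$. So for $m\in M$ and $a\in A_0$, the point $m+a$ is monotonically related to $M$ and hence lies in $M$. It follows that

$$F_M^*(m+a)\le q(m+a)=q(m).$$

Let $B:=\{m\in M:\|m\|\le4\}$, and let $u=((y,\gamma),(y^*,\gamma^*))$ lie in the weak\* closure of $B$. Using the weak\* lower semicontinuity of $F_M^*$ twice, we get $F_M^*(u+v)\le8$, first for $v\in A_0$ and then for $v\in\Lambda$. By Lemma 2.2(i), $F_M^*\ge q$. Hence $q(u)+b(u,v)\le8$ for all $v$ in the subspace $\Lambda$, and so $b(u,\cdot)=0$ on $\Lambda$. Now (13) with $\xi=0$ gives $y=\gamma^*\in Y$.

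Since the weak\* closure of $B$ is weak\* compact, the set $C\subset Y$ of $y$-components of points of $B$ is therefore relatively weakly compact. By Schur's theorem, every bounded linear operator from $Y$ to $\ell^1$ maps $C$ to a relatively norm compact set. Apply this to $y\mapsto\hat y$, and to $y\mapsto(y_{k,n(k)})_k$ for an arbitrary sequence $(n(k))$ in $\mathbb N$. We obtain

$$\lim_{n\to\infty}\ \sup_{y\in C}|(Q\hat y)_{kn}|=0\quad\forall k,\qquad\quad\lim_{k\to\infty}\ \sup_{y\in C}|y_{k,n(k)}|=0. \tag{15}$$

*Step 3: the contradiction.* Given $k$ and $n$, let $e\in Y^*$ be the functional $y\mapsto y_{kn}$, and put $z:=((0,0),(e,0))$. By Theorem 2.6, $M=\{F_M\le q\}$ is quasidense. Choose $m=((y,\gamma),(y^*,\gamma^*))\in M$ with $r(m-z)\le\frac1{16}$.

Since $0\in M$, we have $q(m-z)=q(m)-y_{kn}\ge-y_{kn}$. Hence

$$g(m-z)\le y_{kn}+\tfrac1{16}\le\|m-z\|+\tfrac1{16}. \tag{16}$$

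So $\|m-z\|\le3$ and $m\in B$.

By (14) and the first limit in (15), for each $k$ there is $n=n(k)$ such that the corresponding point $m$ satisfies $|y^*_{kn}+\gamma_{kn}|\le\frac14$. For this point,

$$g(m-z)\ge\tfrac12\gamma_{kn}^2+\tfrac12(y_{kn}^*-1)^2\ge\tfrac14(\gamma_{kn}+y^*_{kn}-1)^2\ge\tfrac9{64}.$$

Then (16) gives $y_{k,n(k)}\ge\frac5{64}$. As $k$ is arbitrary, this contradicts the second limit in (15).

*Step 4: transfer.* The separable space $X_0$ is a quotient of $\ell^1$. So there are a closed subspace $X_1\subset X$ and a bounded linear surjection $\pi\colon X_1\to X_0$. Consider the weak\* closed subspace

$$W:=X_1^{\perp\perp}\times(\ker\pi)^\perp\subset Z^*.$$

Identifying $X_1^{\perp\perp}$ with $X_1^{**}$, define $\Pi\colon W\to Z_0^*$ by $\Pi(x^{**},x^*):=(\pi^{**}x^{**},x_0^*)$, where $x_0^*\circ\pi=x^*|_{X_1}$. This map is linear, weak\* continuous and surjective. It preserves $q$, and it maps $W\cap Z$ onto $Z_0$.

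The subspace $A:=Z\cap\Pi^{-1}(A_0)$ is skew, and its weak\* closure lies in $\Pi^{-1}(\Lambda)$, where $q=0$. So (3) holds.

Suppose that $M$ is a maximal monotone extension of $A$ of type (D). Then $M$ annihilates $A$, which contains $\ker\pi\times X_1^\perp$. Hence $M\subset W\cap Z$. The set $\Pi(M)$ is monotone and contains $A_0$. It satisfies (4), because $\Pi$ is surjective and preserves $q$. Any maximal monotone extension of $\Pi(M)$ inherits (4) and so is of type (D). This is impossible by Steps 2 and 3. ■

**Corollary 5.2** *Let $X$ have an unconditional basis. Then $X^*$ is separable if and only if every monotone $A\subset Z$ satisfying (3) has a maximal monotone extension of type (D).*

*Proof.* By James's theorem [11, Theorem 1.c.9], either $X^*$ is separable or $X$ has a subspace isomorphic to $\ell^1$. Apply Theorem 2.7 in the first case and Theorem 5.1 in the second. ■

**Remark 5.3 (earlier work and scope)** Cavagnari, Savaré and Sodini [5] refined the construction of [2] to localize the domain and to preserve symmetries, still in reflexive spaces. Without reflexivity, (2) need not be autoconjugate; see [1, Section 4.2]. Svaiter [20] obtained autoconjugate representers in all Banach spaces by Zorn's lemma, with no control of the conjugate outside $Z$. The criteria for type (D) in [12, 14, 18, 21] start from a function that already majorizes $q$ on $Z$. The function $F_A$ generally does not, and Theorems 2.6 and 2.7 dispense with that assumption.

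Several of our tools have precedents. Simons and Wang [19] used variational arguments to prove quasidensity for subdifferentials of nonconvex functions, and the Cauchy sequence argument in Theorem 2.6 follows [12]. Crouzeix, Ocaña Anaya and Sosa [6] used density to construct maximal extensions in finite dimensions. Step 3 of Theorem 2.7 is a countable substitute for the maximality argument of [20]. Formula (12) is related to the partial infimal convolution of Penot and Zălinescu [17], with the symmetric average replaced by a triangular pattern like that of Gossez's operator [10]. Counterexamples were transferred through subspaces in [4] and through surjections in [22].

Unlike (2), the functions (9) and (12) depend on the sequences fixed in advance, and we claim no invariance for them. We do not know whether (3) suffices in every Banach space that contains no copy of $\ell^1$.

The last example separates the new constructions from the kernel average.

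**Example 5.4** Let $X=c_0$, with unit vectors $e_n$, and let $A:=\{a_n:n\ge1\}$, where

$$a_n:=\big(\tfrac12(e_1+\dots+e_{n-1})+\tfrac14e_n,\ 2e_n\big).$$

Then $A$ is monotone and satisfies (3), so Theorems 2.7 and 4.1 each produce an extension of type (D). However, the set where (2) equals $q$ is not maximal monotone.

*Proof.* We have $b(a_n,a_m)=1$ for all $n,m$. Hence $q(a_n)=\frac12$ and $A$ is monotone. The sequence $(a_n)$ converges weak\* to $w:=(\frac12\mathbf 1,0)$, which satisfies $q(w)=0$, $b(a_n,w)=1$ and $g(w)=\frac18$. The weak\* closed convex hull of $A$ is

$$C=\Big\{\sum_nt_na_n+sw:\ t_n,s\ge0,\ \sum_nt_n+s=1\Big\}.$$

The function $F_A^*$ equals $\frac12$ on $C$ and $+\infty$ elsewhere. On $C$ we have

$$q=\tfrac12(1-s)^2+s(1-s)\le\tfrac12,$$

which proves (3).

Points of $C\cap Z$ have $s=0$. So in (2) only those $d$ with $b(z-d,w)=1$ contribute, and for them

$$F_A(z+d)\ge b(z+d,w)-\tfrac12=\tfrac12+2b(d,w).$$

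The expression minimized in (2) is thus at least $\frac12+b(d,w)+g(d)\ge\frac12-g(w)=\frac38$. Consequently $q\ge\frac38$ on the set where (2) equals $q$. The origin is monotonically related to this set and does not belong to it. ■
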